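# Unraveling Jacobian Regularization in World Models: Latent Noise Replaces the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian regularization is used to keep errors from compounding in world-model rollouts. The penalty measures only the average slope of the latent dynamics at visited states, whereas existing guarantees rest on worst-case Lipschitz constants or Hessian bounds. We show that zero-drift latent noise closes this gap. For latent dynamics with isotropic noise, a representation error of size $\delta$ propagates according to the Jacobians of the unperturbed rollout. The remainder has order $\delta^{3/2}$, up to logarithms, and is controlled by the unsquared penalty. The constant is universal, and no second derivative or density bound is needed. We deduce a trajectory divergence bound and an infinite-horizon stability theorem. A squared penalty gives a divergence bound for recurrent and transformer dynamics. The exponent $3/2$ and the range of admissible errors are optimal up to logarithmic factors. If even one latent coordinate is free of noise, an arbitrarily small state-Jacobian penalty is compatible with arbitrarily large error amplification.

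## 1 Introduction

World-model agents learn policies from rollouts of a latent dynamics model [2]. An encoder error at the start of a rollout is passed through the model at every later step. Fang, Du, Wang and Zhang [1] study this propagation with stochastic differential equations (SDEs) and reach two conclusions. Modest zero-drift representation errors can improve robustness, and a penalty on the Jacobian norm of the dynamics limits the damage from errors with non-zero drift.

Their divergence bound [1, Theorem 4.1] does not yet justify that penalty. It is asymptotic in the error size, contains exponentials of Hessian norms, and has an unquantified remainder. Training controls neither the Hessian nor the remainder, and a ReLU network has no bounded Hessian. A model can also be flat at almost every state it visits and very steep in the gaps between them. A perturbed rollout may land on the other side of such a gap.

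This work asks when *the quantity that is actually penalized* controls a *finite* error. The answer joins the two conclusions of [1]. Noise of full rank prevents steep regions from hiding between visited states, below a length scale that we identify. On that scale, the averaged first derivative does the work usually assigned to a uniform second derivative. Our contributions are as follows.

- *A Taylor formula without second derivatives.* Along a noisy rollout, the time-integrated Taylor remainder is bounded by the expected Jacobian norm, with a dimension-free constant (Theorem 3.3).
- *Certified error propagation.* Finite errors follow the linearized rollout (Theorem 4.1). This yields a divergence bound in terms of the penalty and stability over all horizons (Corollaries 4.2 and 4.3). For history-dependent models we obtain a divergence bound involving no worst-case quantity of the model (Theorem 4.4).
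- *Matching limitations.* The remainder exponent and the length scale cannot be improved. With a deterministic recurrent state, the usual state-Jacobian penalty certifies nothing (Theorem 5.1).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^p$ norm of a random vector is $\|\cdot\|_p$. The letter $C$ denotes a universal constant that may change from line to line.

## 2 Related Work

**Jacobian regularization in world models.** The penalty of [1] follows Hoffman et al. [3], and a related penalty is applied to Dreamer in [4]. Rollout guarantees use global Lipschitz constants [5, 6] or second-derivative bounds near the trajectory [1, 7].

**Implicit regularization by noise injection.** Bishop [8] and Lim et al. [9] expand a noisy training loss to obtain an explicit regularizer. These expansions assume smoothness. We use the noise to obtain the smoothness that an expansion needs.

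**Flows with an integrable Jacobian.** The closest precedent is the logarithmic stability estimate of Crippa and De Lellis [10]. It requires a Jacobian in $L^p$ with $p>1$ and bounded densities. Ambrosio, Bruè and Trevisan [11] prove Gaussian, infinite-dimensional versions, also for $p>1$. For SDEs, Champagnat and Jabin [12] integrate maximal functions of the gradient against the laws of both solutions. They point out that a law may vanish exactly where a gradient is large. Without noise, $p=1$ is the setting of Bressan's mixing conjecture, where Bou-Rabee and Cooperman [13] have constructed superexponential mixing. Our estimates hold at $p=1$, use the Jacobian itself along one solution, and give a linearization as well as an upper bound.

**Regularization by noise in SDEs.** Time integration along Brownian paths gains regularity [14]. This leads to differentiable flows [15], stability for singular drifts [16], and uniqueness in Hilbert spaces [17]. The constants in these results depend on global norms of the drift and do not improve when the penalty is small. For history-dependent drifts, Üstünel and Zakai [18] obtain invertibility from exponential moments of the derivative. The stable manifold theorem of [19] assumes Hölder continuous derivatives.

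Two of our tools are borrowed. Lemma A.1 is a coupling by change of measure, as in Wang's shift Harnack inequality [20]. The summation in Proposition A.3 follows the martingale decomposition of Davie [14] and Lê [21]. To our knowledge, the mean value inequality of Lemma A.2 and the resulting theorems are new.

## 3 Demystifying the Jacobian Penalty: A Change-of-Measure Approach

We consider the SDE formulation of [1] with an additive, isotropic zero-drift error:

$$X_t=X_0+\int_0^t b(s,X_s)\,ds+\sigma B_t,\qquad 0\le t\le T. \tag{1}$$

Here $X_t\in\mathbb R^d$ is the full latent state, $b$ is the closed-loop drift including the policy, and $\sigma>0$. The filtration $(\mathcal F_t)$ satisfies the usual conditions, $B$ is an $(\mathcal F_t)$-Brownian motion, and $X_0$ is any $\mathcal F_0$-measurable vector.

**Assumption 3.1.** The drift is Borel and Lipschitz in $x$ uniformly in $t$, and $b(\cdot,0)$ is bounded. The number $\ell>0$ satisfies

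$$|b(t,x)-b(t,y)|\le \sigma^2/\ell\qquad\text{whenever }|x-y|\le\ell .$$

We call $\ell$ a *diffusive length*. Below it, noise dominates the variation of the drift. One can always take $\ell=\sigma/\sqrt{\operatorname{Lip}(b)}$. If $|b|\le M$, one can take $\ell=\sigma^2/(2M)$, however large the Lipschitz constant is. The Lipschitz constant enters our bounds in no other way.

For $t>0$, the law of $X_t$ is absolutely continuous. By Rademacher's theorem, $J_t:=\partial_xb(t,X_t)$ therefore exists almost surely. Define

$$A:=\mathbb E\int_0^T\|J_t\|\,dt,\qquad \Lambda(r):=\log\Big(\Big(2+\frac{\sigma^2T}{\ell^2}\Big)\frac{\ell}{r}\Big).$$

The Frobenius penalty of [1], accumulated over the model's own noisy rollouts, is an upper bound for $A$.

### 3.1 Latent Noise as a Substitute for Second Derivatives

A displacement chosen after seeing the current state could always be aimed across a nearby kink. We therefore require that it can be anticipated at a bounded speed.

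**Definition 3.2.** An *$(s,r)$-shift* is an adapted process on $[0,s]$ that is bounded by $r$ and has $(2\sigma^2/\ell)$-Lipschitz paths. A jointly measurable process $(H_s)_{s\le T}$ is an *admissible displacement of radius $r$* if each $H_s$ is the terminal value of an $(s,r)$-shift.

The shift may depend on $s$. In particular, any $\mathcal F_0$-measurable path bounded by $r$ is admissible, however rough it is.

**Theorem 3.3 (Taylor formula along a noisy rollout).** *Under Assumption 3.1, let $r\le\ell$ satisfy $800\,r\Lambda(r)\le\ell$. Every admissible displacement $H$ of radius $r$ satisfies*

$$\mathbb E\sup_{t\le T}\Big|\int_0^t\big[b(s,X_s+H_s)-b(s,X_s)-J_sH_s\big]ds\Big|\le C(1+A)\,\Lambda(r)^{3/2}\,r\sqrt{r/\ell}.$$

The proof is in Appendix A. The midpoint of the segment from $X_s$ to $X_s+H_s$ is itself a rollout, under a slightly different probability measure. Halving the segment repeatedly reduces a finite difference to a derivative at a typical state. The changes of measure have summable costs, so no maximal function is needed. Cancellation in time then supplies the factor $\sqrt{r/\ell}$.

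## 4 Certifying Predictive Rollouts via Jacobian Regularization

### 4.1 The Case with Markov Latent Dynamics

The perturbed rollout uses the same noise:

$$Y_t=X_0+\int_0^t b(s,Y_s)\,ds+\sigma B_t+U_t,\qquad U_t=U_t^0+\int_0^t\mu_s\,ds. \tag{2}$$

The path $U^0$ is càdlàg and $\mathcal F_0$-measurable. It covers initial encoder errors and exogenous error signals independent of $B$, including zero-drift signals. The drift error $\mu$ is progressive with $|\mu_t|\le\sigma^2/\ell$, and may depend on the state.

Let $\Phi_{s,t}$ solve $\partial_t\Phi_{s,t}=J_t\Phi_{s,t}$ with $\Phi_{s,s}=I$. The linearized error and its gain are

$$V_t:=U_t+\int_0^t\Phi_{s,t}J_sU_s\,ds,\qquad \Gamma:=1+\sup_{t\le T}\int_0^t\|\Phi_{s,t}J_s\|\,ds\le \exp\int_0^T\|J_s\|\,ds. \tag{3}$$

Thus $V_t=U_t+\int_0^tJ_sV_s\,ds$ is the response obtained by differentiating through the unperturbed rollout.

**Theorem 4.1 (Linearizing a rollout without a Hessian).** *Under Assumption 3.1, let $0<\delta\le\ell$ and $K\ge1$. Put $\Omega_{K,\delta}=\{\Gamma\le K,\ \sup_{t\le T}|U_t|\le\delta\}$. Then*

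$$\mathbb E\Big[\mathbf 1_{\Omega_{K,\delta}}\min\Big\{1,\ \frac1\delta\sup_{t\le T}|Y_t-X_t-V_t|\Big\}\Big]\le C(1+A)\,K^{5/2}\,\Lambda(\delta)^{3/2}\sqrt{\delta/\ell}.$$

By (3), $\mathbb P(\Gamma>K)\le A/\log K$. Linearization is therefore valid *uniformly over all models with a bounded penalty, in all dimensions*, as soon as $\Lambda(\delta)^3\delta/\ell\to0$. The bound is polynomial in the actual gain, so it also benefits from any contraction along the rollout.

**Corollary 4.2 (Bounding divergence by the penalty).** *If $\sup_t|U_t|\le\delta\le\ell$ almost surely, then for every $L>0$,*

$$\mathbb P\Big(\sup_{t\le T}|Y_t-X_t|>2\delta e^{L}\Big)\le\frac AL+C(1+A)\,e^{5L/2}\Lambda(\delta)^{3/2}\sqrt{\delta/\ell}.$$

The first term is exactly what Markov's inequality gives for the linearized rollout. Taking $L=A/\eta$, sufficiently small errors are amplified by at most $2e^{A/\eta}$ with probability at least $1-2\eta$. The penalty sets the amplification, and the noise sets the range of errors for which this holds.

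**Corollary 4.3 (Stability over all horizons).** *Let Assumption 3.1 hold on $[0,\infty)$, and let $U_t\equiv U_0$ be an initial error with $|U_0|\le\delta\le\ell$. Fix $\lambda>0$ and $K\ge1$. Suppose that $\mathbb E\int_{k/\lambda}^{(k+1)/\lambda}\|J_t\|\,dt\le A_1$ for all integers $k\ge0$, and define*

$$\Omega_K=\big\{\|\Phi_{s,t}\|\le Ke^{-\lambda(t-s)+\lambda s/4}\ \text{for all }0\le s\le t\big\}.$$

*With $\Lambda$ computed for $T=1/\lambda$,*

$$\mathbb P\Big(\Omega_K\cap\Big\{\sup_{t\ge0}e^{\lambda t}|Y_t-X_t|>2K\delta\Big\}\Big)\le C(1+A_1)\big(K\Lambda(\delta)\big)^{3/4}(\delta/\ell)^{1/4}.$$

The event $\Omega_K$ is the usual nonuniform contraction condition of Lyapunov theory [22]. It allows expansion over long stretches of the rollout. The corollary is a quantitative local stability theorem that needs no continuity of the Jacobian. These three results are proved in Appendix B.

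### 4.2 The Case with History-Dependent Latent Dynamics

Recurrent and transformer models predict from the whole latent history. Let $b_t(\omega)$ be a jointly measurable, non-anticipative drift on $C([0,T];\mathbb R^d)$, with $b_t(0)$ bounded. Assume that it is continuously Fréchet differentiable for the supremum norm, with bounded derivative $b_t'$. The size of that bound plays no role. Consider

$$dX_t=b_t(X)\,dt+\sigma dB_t,\qquad dY_t=(b_t(Y)+\mu_t)\,dt+\sigma dB_t,\qquad Y_0=X_0,$$

where $\mu$ is progressive, and put $A_p=\mathbb E\int_0^T\|b_t'(X)\|^p\,dt$ for $p=1,2$.

**Theorem 4.4 (Bounding divergence by the history Jacobian).** *If $\int_0^T|\mu_t|\,dt\le\delta$ almost surely, then for all $L>0$ and $\epsilon\in(0,1]$,*

$$\mathbb P\Big(\sup_{t\le T}|Y_t-X_t|>\delta e^L\Big)\le e^\epsilon\frac{A_1}L+\frac5{\epsilon^2\sigma^2}\Big(\mathbb E\int_0^T|\mu_t|^2dt+3\delta^2e^{2L}A_2\Big).$$

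The proof is in Appendix C. Every model quantity on the right is an expectation over unperturbed rollouts. Discrete-time models with additive Gaussian noise are included, by holding the drift fixed between integer times.

Initial errors are included when the encoder has independent noise $\mathcal N(0,\sigma^2\tau_0I)$. Prepend an interval of length $\tau_0$ with zero drift and spread the error over it. The energy of $\mu$ is then at most $\delta^2/\tau_0$.

## 5 Sharpness Studies

We test the results with explicit models, constructed in Appendix D.

**Theorem 5.1 (Limits of Jacobian regularization).**

*(a) There are one-dimensional models with $\sigma=\ell=1$, $T\le1$, $A\le1/2$ and initial error $\delta\to0$ such that $\delta^{-3/2}(Y_T-X_T-V_T)$ converges in law to a nondegenerate Gaussian.*

*(b) For every $\sigma\ge0$, $\delta\in(0,1]$, $\eta\in(0,1)$ and $q\ge1$, there is a model on $[0,3]$ of the form*

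$$dh_t=f(t,h_t,z_t)\,dt,\qquad dz_t=p(t,h_t)\,dt+\sigma dB_t,\qquad (h_0,z_0)\sim\mathcal N(0,I_2),$$

*whose coefficients are smooth in space with bounded derivatives, and for which $\mathbb E\sup_t\|J_t\|_F^q\le\eta$. Nevertheless, replacing $z_0$ by $z_0+\delta$ changes $z_3$ by at least $1$ with probability at least $1-\eta$.*

*(c) For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. For all $\sigma,\ell>0$ and $\delta\ge C_\eta\ell$, some two-dimensional model satisfying Assumption 3.1 has $A\le\eta$, yet an initial error of size $\delta$ gives*

$$\mathbb P(|Y_T-X_T|\ge\delta/\eta)\ge1-\eta.$$

**The remainder and the length scale are optimal.** Part (a) matches the power of $\delta$ in Theorem 4.1. Part (c) shows that the guarantee fails above the diffusive length.

**A deterministic recurrent state defeats the penalty.** Part (b) has the structure of the rollout equations in [1]. The Hessian and higher-order terms in [1, Theorem 4.1] thus cannot be discarded, even when every Jacobian term is small. The theorems offer two remedies. One can add noise to $h$ as well as $z$ and apply Theorem 4.1. Alternatively, one can penalize the Jacobian with respect to the history of $z$ and apply Theorem 4.4.

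## 6 Conclusion

Zero-drift latent noise turns an averaged Jacobian penalty into a guarantee for finite representation errors. Below the diffusive length, it replaces the Hessian in the perturbation expansion, in every dimension. Above that length, or with a noise-free coordinate, the state-Jacobian penalty can be uninformative.

Our results assume additive noise and a penalty evaluated on the model's own rollouts. State-dependent diffusion coefficients and penalties evaluated only on posterior trajectories are not covered. We have not optimized the constants or the logarithmic factors.

## References

[1] Q. Fang, W. Du, H. Wang, J. Zhang. Towards unraveling and improving generalization in world models. arXiv:2501.00195.

[2] D. Hafner, T. Lillicrap, J. Ba, M. Norouzi. Dream to control: learning behaviors by latent imagination. ICLR, 2020.

[3] J. Hoffman, D. Roberts, S. Yaida. Robust learning with Jacobian regularization. arXiv:1908.02729.

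[4] R. Sonigra, P. R. Kumar. Dreaming smoothly and sample efficiently with gradient penalized latent dynamics. arXiv:2605.23089.

[5] K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.

[6] M. Janvier, J. Salomon, E. Meunier. Jacobian regularization stabilizes long-term integration of neural differential equations. arXiv:2602.04608.

[7] J. Yao, Z. Wang, Y. Huang, L. Hu. RolloutFaith: auditing persistent internal interventions in visual world model. arXiv:2609.36843.

[8] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7, 1995.

[9] S. H. Lim, N. B. Erichson, L. Hodgkinson, M. Mahoney. Noisy recurrent neural networks. NeurIPS, 2021.

[10] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.

[11] L. Ambrosio, E. Bruè, D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. arXiv:1712.06315.

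[12] N. Champagnat, P.-E. Jabin. Strong solutions to stochastic differential equations with rough coefficients. arXiv:1303.2611.

[13] A. Bou-Rabee, W. Cooperman. Superexponential mixing with shears and rotations. arXiv:2612.03858.

[14] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *IMRN*, 2007.

[15] F. Flandoli, M. Gubinelli, E. Priola. Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.* 180, 2010.

[16] L. Galeati, C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670.

[17] G. Da Prato, F. Flandoli, E. Priola, M. Röckner. Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift. *Ann. Probab.* 41, 2013.

[18] A. S. Üstünel, M. Zakai. Sufficient conditions for the invertibility of adapted perturbations of identity on the Wiener space. *Probab. Theory Related Fields* 139, 2007.

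[19] S.-E. Mohammed, M. Scheutzow. The stable manifold theorem for stochastic differential equations. *Ann. Probab.* 27, 1999.

[20] F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.* 42, 2014.

[21] K. Lê. A stochastic sewing lemma and applications. *Electron. J. Probab.* 25, 2020.

[22] L. Arnold. *Random Dynamical Systems*. Springer, 1998.

---

# Supplementary Materials

- Appendix A proves the Taylor formula, through a general estimate on second differences.
- Appendix B derives the results on Markov rollouts.
- Appendix C treats history-dependent dynamics.
- Appendix D constructs the examples.

In Appendices A and B we measure length in units of $\ell$ and time in units of $\ell^2/\sigma^2$. This leaves $A$, $\Gamma$ and $\Lambda$ unchanged and gives $\sigma=\ell=1$. Hence

$$|b(t,x)-b(t,y)|\le1\ \text{ for }|x-y|\le1,\qquad \Lambda(r)=\log\frac{2+T}r\ge\log2\ \text{ for }r\le1 .$$

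We suppress the time argument of $b$. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, with $\mathcal F_t=\mathcal F_0$ for $t<0$.

## A A Taylor Formula along Noisy Rollouts

A *realization* is a solution of (1), on any filtered probability space, with the same initial law as $X$. All realizations have the same law and the same transition kernel. In formulas at time $s$, a shift $H$ stands for its terminal value $H(s)$.

**Lemma A.1 (Absorbing a shift).** *Let $r\le1$, let $H$ be an $(s,r)$-shift, and suppose $400r^2\Lambda(r)\le\tau\le\min\{r,s\}$. Put*

$$\epsilon=20r\sqrt{\Lambda(r)/\tau}\le1,\qquad \gamma_r=r^3/(2+T).$$

*There is an equivalent probability $\mathbb Q=Z\cdot\mathbb P$, equal to $\mathbb P$ on $\mathcal F_{s-\tau}$, and a realization $\tilde X$ on $[0,s]$ under $\mathbb Q$, such that $\tilde X=X$ on $[0,s-\tau]$ and $\tilde X_s=X_s+H$. For every $\mathcal F_s$-measurable $F$ with values in $[0,1]$,*

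$$\mathbb E_{s-\tau}\big[F\,|Z-1|\big]\le2\epsilon\,\mathbb E^{\mathbb Q}_{s-\tau}F+\gamma_r. \tag{4}$$

*Proof.* Let $\phi(u)=(u-s+\tau)^+/\tau$ and $\tilde X_u=X_u+\phi(u)H(u)$. Then

$$d\tilde X=b(\tilde X)\,du+dB+\theta\,du,\qquad \theta=(\phi H)'+b(X)-b(\tilde X).$$

The process $\theta$ vanishes before $s-\tau$, and $|\theta|\le r/\tau+3\le4r/\tau$. Therefore

$$\int_0^s|\theta|^2du\le16r^2/\tau=\epsilon^2/(25\Lambda(r))\le\epsilon.$$

Set $Z=\exp(-\int\theta\cdot dB-\frac12\int|\theta|^2du)$. By Girsanov's theorem, $\tilde X$ is a realization under $\mathbb Q$.

Under either measure, $\log Z$ is a continuous martingale with the above bound on its quadratic variation, plus a term of size at most $\epsilon/2$. By the exponential martingale inequality, $\{|\log Z|>\epsilon\}$ has conditional probability at most $2e^{-3\Lambda(r)}$ under each measure. This event contributes at most $4e^{-3\Lambda(r)}\le\gamma_r$ to (4). On its complement, $|Z-1|\le(e^\epsilon-1)Z\le2\epsilon Z$. ∎

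For the rest of this appendix, fix $r\le1$ with $800r\Lambda(r)\le1$, and write

$$\Lambda=\Lambda(r),\qquad \tau_*=400r^2\Lambda\le r/2,\qquad a(s)=\mathbb E\|J_s\|+\frac1{2+T}.$$

Then $\int_0^Ta\le1+A$. For $r_j=2^{-j}r$ we have $\Lambda(r_j)\le(1+j)\Lambda\le2^j\Lambda$.

**Lemma A.2 (Mean value inequality).** *Let $s\ge\tau_*$ and $r^2\le\rho\le r$. If $H,H'$ are $(s,r)$-shifts and $R$ is an $(s,\rho)$-shift, then*

$$\mathbb E\big|b(X_s+H+H'+R)-b(X_s+H+H')\big|\le C\rho\,a(s).$$

*Proof.* For $0<\varrho\le r$, let $m(\varrho)$ be the supremum of $\mathbb E|b(X_s+R)-b(X_s)|$ over *all realizations* and all $(s,\varrho)$-shifts $R$. The law of $X_s$ is the same in every realization. Since $b$ is Lipschitz and almost surely differentiable at $X_s$, dominated convergence gives

$$\limsup_{\varrho\to0}\frac{m(\varrho)}\varrho\le\lim_{\varrho\to0}\mathbb E\sup_{|x|\le\varrho}\frac{|b(X_s+x)-b(X_s)|}{\varrho}=\mathbb E\|J_s\|. \tag{5}$$

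Let $j\ge1$ and let $R$ be an $(s,r_{j-1})$-shift. Apply Lemma A.1 to $R/2$, with radius $r_j$ and window $2^{-j}\tau_*$. Its hypotheses hold because $\Lambda(r_j)\le2^j\Lambda$, and its parameter satisfies $\epsilon_j\le2^{-j/2}\sqrt{1+j}$. We have

$$|b(X_s+R)-b(X_s)|\le|b(X_s+R/2)-b(X_s)|+|b(\tilde X_s+R/2)-b(\tilde X_s)|.$$

The first term has expectation at most $m(r_j)$. The second is at most $1$. It has $\mathbb Q$-expectation at most $m(r_j)$, because $R/2$ is also a shift for the realization $\tilde X$. By (4), its $\mathbb P$-expectation is at most $(1+2\epsilon_j)m(r_j)+\gamma_{r_j}$. Taking suprema,

$$\frac{m(r_{j-1})}{r_{j-1}}\le(1+\epsilon_j)\frac{m(r_j)}{r_j}+\frac{r_j^2}{2+T}.$$

The sum $\sum_j\epsilon_j$ is bounded by a universal constant. Iterating and using (5) gives $m(r_j)\le Cr_ja(s)$ for all $j\ge0$. By monotonicity, $m(\varrho)\le C\varrho\,a(s)$ for every $\varrho\le r$.

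Finally, absorb $H$ and then $H'$ by Lemma A.1 with window $\tau_*$. Each application gives $\mathbb EF\le3\mathbb E^{\mathbb Q}F+\gamma_r$. The expectation in the statement is thus at most $9m(\rho)+4\gamma_r$, and $\gamma_r\le\rho\,a(s)$. ∎

**Proposition A.3 (Second differences).** *Let $H$ be an admissible displacement of radius $r$, and put $S_s=b(X_s+2H_s)-2b(X_s+H_s)+b(X_s)$. Then*

$$\mathbb E\sup_{t\le T}\Big|\int_0^tS_s\,ds\Big|\le C(1+A)(r\Lambda)^{3/2}.$$

*Proof.* In Steps 1 and 2, fix $s\ge\tau_*$, write $a=a(s)$, and let $H(\cdot)$ be a shift ending at $H_s$.

*Step 1: one increment.* Let $h,h'$ be $(s,r)$-shifts whose difference is an $(s,\rho)$-shift, where $r^2\le\rho\le r$. Define

$$G(x)=b(x+h')-b(x+h),\qquad \Delta(h,h')=G(X_s+H)-G(X_s).$$

Since $|G|\le1$, Lemma A.2 gives $\mathbb E|G(X_s)|\le C\min\{1,\rho a\}$ and

$$\|\Delta\|_1\le C\rho a,\qquad \|\Delta\|_2\le C\sqrt{\rho a}. \tag{6}$$

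Suppose also that the terminal values of $h,h'$ are $\mathcal F_{s-\tau}$-measurable, with $\tau_*\le\tau\le\min\{r,s\}$. Absorb $H$ by Lemma A.1. Given $\mathcal F_{s-\tau}$, the function $G$ is fixed, and $\tilde X_s$ under $\mathbb Q$ has the law of $X_s$ under $\mathbb P$. Hence

$$|\mathbb E_{s-\tau}\Delta|=\big|\mathbb E_{s-\tau}[(1-Z)G(\tilde X_s)]\big|\le2\epsilon\,\mathbb E_{s-\tau}|G(X_s)|+\gamma_r.$$

As $\epsilon\ge r$ and $\rho a\ge r^2/(2+T)$, the last term can be absorbed, giving

$$\|\mathbb E_{s-\tau}\Delta\|_1\le Cr\sqrt{\Lambda/\tau}\,\min\{1,\rho a\},\qquad \|\mathbb E_{s-\tau}\Delta\|_2\le Cr\sqrt{\Lambda/\tau}\,\sqrt{\rho a}. \tag{7}$$

*Step 2: freezing the displacement.* Let $\tau_i=2^{-i}r$, and let $n$ be the largest index with $\tau_n\ge\tau_*$. Then $1\le n\le2\Lambda$ and $\tau_n<2\tau_*$. When $s\ge\tau_j$, let $h_j$ be $H(\cdot)$ stopped at time $s-\tau_j$. The difference $h_{j+1}-h_j$ is an $(s,\tau_j)$-shift, and $H-h_n$ is an $(s,2\tau_n)$-shift. For $0\le i\le n$ and $s\ge\tau_i$,

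$$S_s=\Delta(0,H)=\Delta(0,h_i)+\sum_{j=i}^{n-1}\Delta(h_j,h_{j+1})+\Delta(h_n,H).$$

Apply (7) to the first term with $(\tau,\rho)=(\tau_i,r)$, and to the $j$th summand with $(\tau,\rho)=(\tau_{j+1},\tau_j)$. Apply (6) to the last term with $\rho=2\tau_n$. Further conditioning contracts both norms, so

$$\|\mathbb E_{s-\tau_i}S_s\|_1\le Cr\sqrt{\Lambda/\tau_i}\,\min\{1,ra\}+Cr^{3/2}\sqrt\Lambda\,a, \tag{8}$$

$$\|\mathbb E_{s-\tau_i}S_s\|_2\le Cr\sqrt{\Lambda a}\,\big(2^{i/2}+\Lambda\big). \tag{9}$$

In (8) we used $\sum_j\sqrt{\tau_j}\le C\sqrt r$ and $\tau_n\le Cr^{3/2}\sqrt\Lambda$. In (9), each of the at most $n+1$ terms after the first contributes $Cr\sqrt{\Lambda a}$. Also, (6) gives $\|S_s\|_2\le C\sqrt{ra}$.

*Step 3: summing in time.* If $W$ is bounded, jointly measurable and adapted, with $\mathbb E_{s-\tau}W_s=0$ for every $s$, then

$$\mathbb E\sup_{t\le T}\Big|\int_0^tW_s\,ds\Big|^2\le C\tau\int_0^T\mathbb E|W_s|^2ds. \tag{10}$$

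To see this, split time into blocks of length $\tau$. The integrals over the even blocks are martingale differences, as are those over the odd blocks. Doob's inequality and Cauchy–Schwarz bound their partial sums. The square of an incomplete block integral is at most $\tau\int_0^T|W_s|^2ds$.

Since $|S_s|\le2$, setting $S_s=0$ for $s<\tau_n$ costs at most $2\tau_n\le C(r\Lambda)^{3/2}$. Using jointly measurable versions of the conditional expectations, decompose

$$S_s=\mathbb E_{s-r}S_s+\sum_{i=1}^n\big(\mathbb E_{s-\tau_i}S_s-\mathbb E_{s-\tau_{i-1}}S_s\big)+\big(S_s-\mathbb E_{s-\tau_n}S_s\big).$$

For the first term, use (8) with $i=0$ when $s\ge r$. When $\tau_i\le s<\tau_{i-1}$, use (8) at level $i$, which gives $Cr\sqrt{\Lambda/s}+Cr^{3/2}\sqrt\Lambda\,a(s)$. Integration yields a total of $Cr^{3/2}\sqrt\Lambda\,(1+A)$.

The $i$th summand vanishes for $s\le\tau_i$, and otherwise its $L^2$ norm is bounded by (9). Applying (10) with $\tau=\tau_{i-1}$, the summands together contribute at most

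$$C\sqrt{1+A}\sum_{i=1}^n\sqrt{\tau_{i-1}}\;r\sqrt\Lambda\,(2^{i/2}+\Lambda)\le C\sqrt{1+A}\,(r\Lambda)^{3/2}.$$

By (10) with $\tau=\tau_n$, the last term contributes at most $C\sqrt{\tau_nr(1+A)}\le Cr^{3/2}\sqrt{\Lambda(1+A)}$. ∎

*Proof of Theorem 3.3.* Put $q_j(s)=2^j[b(X_s+2^{-j}H_s)-b(X_s)]$. By dominated convergence, $q_j\to JH$ in $L^1(ds\otimes\mathbb P)$. The difference $q_j-q_{j+1}$ is $2^j$ times the second difference for the displacement $2^{-j-1}H$. That displacement is admissible with radius $r_{j+1}$, and $800r_{j+1}\Lambda(r_{j+1})\le1$. Proposition A.3 therefore gives

$$\mathbb E\sup_t\Big|\int_0^t(q_0-JH)\,ds\Big|\le C(1+A)\sum_{j\ge0}2^j\big(2^{-j-1}r(2+j)\Lambda\big)^{3/2}\le C(1+A)(r\Lambda)^{3/2}.\qquad∎$$

## B Error Propagation in Markov Rollouts

Write $D=Y-X$ and

$$\beta_s=\big(b(Y_s)-b(X_s)\big)\mathbf 1_{\{|D_s|\le1\}}+\mu_s,\qquad |\beta_s|\le2.$$

Let $\Pi_r$ be the nearest-point projection onto the ball of radius $r\le1$. The process

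$$H_s=\Pi_r\Big(U_s^0+\int_0^s\beta_v\,dv\Big) \tag{11}$$

is admissible, since $u\mapsto\Pi_r(U_s^0+\int_0^u\beta_v\,dv)$ is an $(s,r)$-shift. It equals $D_s$ if $|D|\le1$ on $[0,s]$ and $|D_s|\le r$.

*Proof of Theorem 4.1.* Write $\Lambda=\Lambda(\delta)$. We may assume $2400K\delta\Lambda\le1$, since otherwise the claimed bound exceeds $1$ for a suitable $C$. Take $r=3K\delta$ in (11). Let $N_t$ be the remainder integral in Theorem 3.3 and $N^*=\sup_t|N_t|$. Then

$$\mathbb EN^*\le C(1+A)(K\delta\Lambda)^{3/2}.$$

Let $\zeta=\inf\{t\le T:|D_t|>r\}$, with $\inf\emptyset=\infty$. For $t\le\zeta\wedge T$,

$$D_t=U_t+N_t+\int_0^tJ_sD_s\,ds.$$

Solving this linear equation gives $|D_t-V_t|\le\Gamma N^*$. On $\Omega_{K,\delta}\cap\{N^*\le\delta\}$, it follows that $|D_t|\le2K\delta<r$ up to and including time $\zeta\wedge T$. If $\zeta\le T$, right continuity would give $|D_\zeta|\ge r$. Thus $\zeta=\infty$ on this event.

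Whether or not $N^*\le\delta$, we conclude that on $\Omega_{K,\delta}$,

$$\min\big\{1,\delta^{-1}\sup_t|D_t-V_t|\big\}\le KN^*/\delta.$$

Taking expectations proves the theorem. ∎

*Proof of Corollary 4.2.* By (3) and Markov's inequality, $\mathbb P(\Gamma>e^L)\le A/L$. On the complementary event, $|V_t|\le\delta e^L$, so $|D_t|>2\delta e^L$ forces $|D_t-V_t|>\delta$. Apply Theorem 4.1 with $K=e^L$. ∎

*Proof of Corollary 4.3.* Write $\Lambda=\Lambda(\delta)$. As before, we may assume that $K\delta\Lambda$ is below a small universal constant. Put $t_k=k/\lambda$ and $r_k=3K\delta e^{-k}$. Then $\Lambda(r_k)\le(1+2k)\Lambda$.

Apply Theorem 3.3 on $[t_k,t_{k+1}]$, starting from $X_{t_k}$, to the displacement (11) of radius $r_k$. The remainder $N^k$, started from zero at $t_k$, has a supremum $N_k^*$ satisfying

$$\mathbb EN_k^*\le C(1+A_1)\big(K\delta\Lambda(1+2k)e^{-k}\big)^{3/2}.$$

Let $\zeta$ be the first time that $e^{\lambda t}|D_t|$ reaches $3K\delta$. For finite $t\le\zeta$,

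$$D_t=\Phi_{0,t}U_0+\sum_{k:\,t_k<t}\int_{t_k}^{t\wedge t_{k+1}}\Phi_{s,t}\,dN_s^k.$$

Integrate by parts, using $\partial_s\Phi_{s,t}=-\Phi_{s,t}J_s$. On $\Omega_K$ this gives $e^{\lambda t}|D_t|\le K(\delta+\mathcal R)$, where

$$\mathcal R=\sum_{k\ge0}e^{5(k+1)/4}\Big(1+\int_{t_k}^{t_{k+1}}\|J_s\|\,ds\Big)N_k^*.$$

If $\mathcal R\le\delta$, then $\zeta=\infty$ and $e^{\lambda t}|D_t|\le2K\delta$ for all $t$. Subadditivity of the square root and Cauchy–Schwarz give

$$\mathbb E\sqrt{\mathcal R}\le C(1+A_1)(K\delta\Lambda)^{3/4}\sum_{k\ge0}(1+2k)^{3/4}e^{-k/8}.$$

The series converges, and $\mathbb P(\mathcal R>\delta)\le\delta^{-1/2}\,\mathbb E\sqrt{\mathcal R}$. ∎

## C Error Propagation in History-Dependent Rollouts

*Proof of Theorem 4.4.* Rescale space so that $\sigma=1$. Put $D=Y-X$, $D_t^*=\sup_{s\le t}|D_s|$, and $X^u=X+uD$ for $u\in[0,1]$.

*Step 1: interpolation.* Define

$$w_t^u=b_t'(X^u)D,\qquad g_{p,t}=\int_0^1\|b_t'(X^u)\|^p\,du.$$

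We have $\dot D_t=\mu_t+\int_0^1w_t^u\,du$. Non-anticipativity gives $|w_t^u|\le\|b_t'(X^u)\|D_t^*$, so Gronwall's lemma yields

$$D_t^*\le\delta\exp\int_0^tg_{1,s}\,ds. \tag{12}$$

The interpolated path satisfies

$$dX_t^u=b_t(X^u)\,dt+dB_t+\theta_t^u\,dt,\qquad \theta_t^u=\int_0^u\psi_t^v\,dv,\qquad \psi_t^v=\dot D_t-w_t^v.$$

Below, $\|\cdot\|_{L^2}$ is the $L^2(0,1)$ norm in the interpolation parameter. The function $\psi_t$ has mean $\mu_t$ and the same variance as $w_t$. Hence

$$\|\psi_t\|_{L^2}^2\le|\mu_t|^2+(D_t^*)^2g_{2,t}. \tag{13}$$

*Step 2: one stopping time for all changes of measure.* Let $M_t=\int_0^t\psi_s\cdot dB_s$, a continuous local martingale with values in $L^2(0,1)$. Let $\zeta$ be the first time that one of the conditions

$$\int_0^tg_{1,s}\,ds\ge L,\qquad \|M_t\|_{L^2}\ge\frac\epsilon2,\qquad \int_0^t\|\psi_s\|_{L^2}^2\,ds\ge\epsilon \tag{14}$$

holds. Set $\zeta=T$ if none holds on $[0,T]$. For each $u$, almost surely,

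$$\Big|\int_0^\zeta\theta^u\cdot dB\Big|=\big|\langle M_\zeta,\mathbf 1_{[0,u]}\rangle\big|\le\frac\epsilon2,\qquad \int_0^\zeta|\theta^u|^2dt\le\epsilon.$$

The Girsanov density that removes $\theta^u$ up to time $\zeta$ is therefore at least $e^{-\epsilon}$. Under the new measure, pathwise uniqueness shows that $X^u$ agrees up to $\zeta$ with a solution having the law of $X$. Applying this for each $u$ and integrating in $u$ gives

$$\mathbb E\int_0^\zeta g_{p,t}\,dt\le e^\epsilon A_p,\qquad p=1,2. \tag{15}$$

*Step 3: the probability of stopping.* By (15), the first condition in (14) holds at $\zeta$ with probability at most $e^\epsilon A_1/L$. By the Itô isometry, (12), (13) and (15),

$$\mathbb E\|M_\zeta\|_{L^2}^2=\mathbb E\int_0^\zeta\|\psi_t\|_{L^2}^2dt\le\mathbb E\int_0^T|\mu_t|^2dt+3\delta^2e^{2L}A_2.$$

The probability that the second or third condition holds at $\zeta$ is at most $4/\epsilon^2+1/\epsilon\le5/\epsilon^2$ times this quantity. If no condition holds, then $\zeta=T$, and (12) gives $D_T^*\le\delta e^L$. Restoring $\sigma$ completes the proof. ∎

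## D Details of the Sharpness Studies

*Proof of Theorem 5.1(a).* For small $r>0$, take

$$b(x)=\tfrac12\sin(x/r),\qquad X_0=0,\qquad T=r,\qquad \delta=2\pi r.$$

Then $\ell=1$ is a diffusive length and $\int_0^T|J_t|\,dt\le1/2$. Periodicity gives $Y_t-X_t\equiv\delta$. On the other hand, $V_T=\delta e^{I}$ with $I=(2r)^{-1}\int_0^r\cos(X_t/r)\,dt$.

For $k=1,2$, Itô's formula gives

$$\int_0^r\cos(kX_t/r)\,dt=-\frac{2r}k\int_0^r\sin(kX_t/r)\,dB_t+O(r^2),$$

with a deterministic bound on the error. For $k=2$, the left side is therefore $O(r^{3/2})$ in $L^2$. It follows that $r^{-1}\int_0^r\sin^2(X_t/r)\,dt\to1/2$ in probability. The case $k=1$ and the martingale central limit theorem now show that $I/\sqrt r$ converges in law to $\mathcal N(0,1/2)$. Since $Y_T-X_T-V_T=\delta(1-e^I)$, the claim follows. ∎

*Proof of Theorem 5.1(b).* Choose $\alpha\in(0,1]$ and $\rho\in(0,1/4)$, and put

$$w=\alpha\delta,\qquad y=h/w,\qquad \kappa=\log^2(1/\rho).$$

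Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. Primes on $h,y,z$ denote the perturbed rollout.

*Step 1: storing the error.* On $[0,1)$, take $f=\alpha z$ and $p=0$. Then $y_1'=y_1+1$ and $\|J_t\|_F=\alpha$. The variable $y_1$ is Gaussian with variance at least $1$, so its density modulo $1$ is at most $2$. Thus $\mathbb P(\langle y_1\rangle\le x)\le4x$ for all $x>0$.

*Step 2: emptying thin gaps.* Fix a smooth odd function $\chi$ with $\chi(x)=x$ on $[0,1]$, $\chi\ge0$ on $[0,\infty)$, and $\chi=0$ on $[2,\infty)$. Let $v$ be $1$-periodic, with $v(y)=\kappa\rho\,\chi(y/\rho)$ for $|y|\le1/2$. On $[1,2)$, take $f=w\,v(h/w)$ and $p=0$.

Periodicity preserves the relation $y'=y+1$. Points with $\langle y\rangle\ge2\rho$ do not move, so throughout this phase

$$\|J_t\|_F\le C\kappa\,\mathbf 1_{\{\langle y_1\rangle<2\rho\}}.$$

The distance $\langle y_t\rangle$ is nondecreasing, and grows at exponential rate $\kappa$ while it is at most $\rho$. Consequently,

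$$\mathbb P(\langle y_2\rangle\le\rho)\le4\rho e^{-\kappa}.$$

*Step 3: reading the error.* Choose a smooth $\Psi:\mathbb R\to[-1,1]$ with $\Psi(y+1)=-\Psi(y)$, with $|\Psi(y)|=1$ whenever $\langle y\rangle\ge\rho$, and with derivative bounded by $C/\rho$. On $[2,3]$, take $f=0$ and $p=\Psi(h/w)$. Then $z_3'-z_3=\delta-2\Psi(y_2)$. This has absolute value at least $1$ unless $\langle y_2\rangle<\rho$.

Combining the three phases,

$$\mathbb E\sup_t\|J_t\|_F^q\le\alpha^q+8\rho\,(C\kappa)^q+4\rho e^{-\kappa}\Big(\frac C{\rho w}\Big)^q.$$

First choose $\alpha^q\le\eta/2$, and then let $\rho\to0$. The other two terms and the failure probability tend to zero. For small $\rho$, the drift also varies by at most $2$ between points at distance at most $1$. ∎

*Proof of Theorem 5.1(c).* Take the model just constructed with zero noise, $q=1$, initial error $\delta_0=\eta/2$, and tolerance $\eta/8$. Add noise of amplitude $\sigma_0$ to both coordinates. As $\sigma_0\to0$, both rollouts converge uniformly, almost surely. The Jacobian is bounded and continuous in space. For all sufficiently small $\sigma_0$, we therefore have

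$$A\le\eta,\qquad \mathbb P\big(|Y_3-X_3|\ge1/2\big)\ge1-\eta,$$

and $1/2=\delta_0/\eta$.

The bound on the variation of the drift shows that $\ell_0=\sigma_0^2/2$ is a diffusive length. The ratio $\delta_0/\ell_0=\eta/\sigma_0^2$ takes every sufficiently large value. Rescaling space and time gives any prescribed $\sigma$ and $\ell$. It preserves this ratio, the penalty $A$, and the amplification factor. ∎
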